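# The Limits of Subblock Log-Determinant Estimation on Lattices: Closed Walks and Symplectic Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subblock stochastic Lanczos quadrature estimates a Gaussian KL divergence by adding up numbers computed from small principal submatrices. We determine how accurate any estimator of this additive form can be for matrices with a fixed sparsity stencil on a large periodic $d$-dimensional lattice and spectrum in $[1,\kappa]$. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let the subblocks be the translates of a convex window. For fixed $d$ and $\kappa$, the minimax error of the log-determinant per site lies between constant multiples of $\ell^{-2}\rho^{\ell}$ and $\ell^{-1}\rho^{\ell}$, where $\ell$ is the length of the shortest closed walk that fits in no translate. As the window is dilated, $\ell$ grows at a rate given by a symplectic capacity. A buffer of radius $r$ has optimal exponent $4r$, twice that of the standard localization estimator. For the nearest-neighbor stencil, the best convex window with $s$ sites has exponent $2(d!\,s)^{1/d}+O(1)$, attained by an explicit combination of unbuffered simplex blocks. For the same stencil and $d\ge2$, the best exponent with $N\le2^{s-1}$ arbitrary window shapes is $\Theta(s^{1/d}(\log 2N)^{1-1/d})$. In sufficiently high dimension, a single nonconvex window improves on the convex optimum.

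## 1. Introduction

Log-determinants of large sparse matrices enter Gaussian likelihoods and divergences. Randomized methods such as stochastic Lanczos quadrature (SLQ) [2] and Hutch++ [3] estimate traces from products with the whole matrix. For problems where such a product is unaffordable, Yeon, Ghosal, and Anitescu [1] proposed Subblock SLQ, which averages $\operatorname{tr}f(A_S)$ over small principal submatrices $A_S$.

Their justification is a localization theorem [1, §3]. If $p$ is a polynomial of degree at most $r$, then the block $p(A)_S$ can be computed from the radius-$r$ neighborhood of $S$ in the sparsity graph. That part is correct. The theorem also asserts that $p(A)_S=p(A_S)$, which is false. For $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $p(x)=x^2$, and $S=\{1\}$, the two sides are $5$ and $4$. Subblock estimators therefore carry a systematic error that more sampling does not remove.

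We ask how small this error can be made when both the shape of the subblocks and the computation on each subblock are free. We work on lattices, the setting of gridded Gaussian fields. Throughout, an estimator is a sum of arbitrary functions of single subblocks, the spectrum lies in $[1,\kappa]$, and the lattice is periodic and large. We prove four results.

(1) For translates of a convex window, the minimax error is determined up to a factor $O(\ell)$ by the length $\ell$ of the shortest closed walk that does not fit in the window (Theorem 2.2).

(2) For dilates of a convex body $K$, the error exponent is the Ekeland–Hofer–Zehnder capacity of $K\times P^\circ$, where $P$ is the convex hull of the stencil (Theorem 2.3). For the total trace, the buffer radius in [1] can thus be divided by four, and asymptotically by no more (Corollary 2.4).

(3) For the nearest-neighbor stencil, a $d$-th finite difference of the unbuffered estimator on simplices has the best exponent among all convex windows of a given size (Theorem 3.1).

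(4) For the same stencil and $d\ge2$, we find the order of the best exponent for any number of arbitrary window shapes (Theorem 3.2). A single nonconvex window can improve only the constant, and we construct one that does so in high dimension (Theorem 3.3).

### 1.1 Related Works and Connections

**Localization.** Polynomial approximation yields decay bounds for functions of sparse matrices [4, 5] and error bounds for probing [6]. Counting walks shows that the radius-$r$ ball determines the central diagonal entry of $p(A)$ up to degree $2r+1$. That traces can converge faster than individual entries was observed for divide-and-conquer methods in [7].

Signed sums over overlapping blocks are an old idea. They appear in Kikuchi's cluster method [8], Vecchia's likelihood [9], and the finite lattice method of de Neef and Enting [10]. Our upper bounds follow their principle that a family of blocks reproduces every term of a series that fits inside a block. Our contribution is the converse for all additive estimators, together with the optimization over windows. Table 1 compares the schemes.

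**Table 1.** Leading order of the degree of exactness, for the nearest-neighbor stencil and blocks of at most $s$ sites.

| Scheme | Window shapes | Degree |
|---|---|---|
| Buffer rule of [1] | 1 | $\frac12(d!\,s)^{1/d}$ |
| Central entry of a ball | 1 | $(d!\,s)^{1/d}$ |
| Best convex window (Theorem 3.1) | 1 | $2(d!\,s)^{1/d}$ |
| Boxes of bounded perimeter, as in [10] | $\Theta(s^{1-1/d})$ | $2d\,s^{1/d}$ |
| Best arbitrary windows (Theorem 3.2) | $N$ | $\Theta(s^{1/d}(\log2N)^{1-1/d})$ |

**Lower bounds.** Spectral sums have query lower bounds in the matrix–vector model [11] and in sparse access models [12, 13]. Cycles that look alike locally but have different spectra are used in [12], and we use this device for Theorem 3.2. These results count queries on worst-case inputs and do not address the shape of a subblock.

**Covering curves.** Shortest closed curves that cannot be translated into a convex body are billiard trajectories [14], and their length is a symplectic capacity [15, 16]. Minimizing volume at fixed capacity is the subject of Viterbo's conjecture [17]. The conjecture is false in general [18] but holds when one factor is a cube [19], which is the continuous inequality behind Theorem 3.1. Marstrand [20] showed that a null set cannot contain a copy of every smooth curve. Lemma A.4 is a quantitative lattice statement in that spirit.

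### 1.2 Notation

A *stencil* is a finite set $\Gamma=-\Gamma\subset\mathbb Z^d\setminus\{0\}$ that generates $\mathbb Z^d$. The *nearest-neighbor stencil* is $\{\pm e_1,\dots,\pm e_d\}$. Walks take steps in $\Gamma$, and their length is the number of steps. We write $P=\operatorname{conv}\Gamma$, $P^\circ$ for its polar, and $\|\cdot\|_P$ for the norm with unit ball $P$.

A *window* is a finite nonempty set $\Omega\subset\mathbb Z^d$. It is *convex* if it is the set of lattice points of a convex set. A set $X$ *fits* in a family $\mathcal W$ of windows if $X\subset z+\Omega$ for some $z\in\mathbb Z^d$ and $\Omega\in\mathcal W$. A walk fits if its vertex set does. We identify $\Omega$ with the family $\{\Omega\}$.

We fix $\kappa>1$ and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The letters $c,C$ denote positive constants that may change from line to line.

### 1.3 KL Divergence on a Lattice as a Subblock Problem

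Matrices are indexed by the torus $(\mathbb Z/L\mathbb Z)^d$, and $n=L^d$. All statements hold for every $L$ above a threshold that depends on the stencil and the windows. A real symmetric matrix $A$ is *admissible* if its spectrum lies in $[1,\kappa]$ and $A_{xy}=0$ whenever $x-y\notin\Gamma\cup\{0\}$. Its entries may vary from site to site.

For a finite family $\mathcal W$, the minimax error is

$$
\mathcal E(\mathcal W)=\inf_{\phi}\ \sup_{A\text{ admissible}}\ \frac1n\Bigl|\sum_{\Omega\in\mathcal W}\sum_z\phi_{\Omega,z}(A_{z+\Omega})-\log\det A\Bigr|, \tag{1.1}
$$

where $z$ ranges over the torus and the $\phi_{\Omega,z}$ are arbitrary real functions.

The divergence studied in [1] is $\frac12(\operatorname{tr}A-n-\log\det A)$. Since $\operatorname{tr}A$ is a sum over single sites, its minimax error is $\mathcal E/2$. If a method samples translates of windows and averages a randomized computation on each, then its expectation has the form in (1.1). Hence $\mathcal E$ bounds its worst-case bias from below. The model excludes methods that stitch overlapping blocks into larger ones.

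## 2. The Minimax Error of a Convex Window

The error is controlled by one integer. The proofs of all theorems are in Appendix A.

**Definition 2.1 (Escape Length).** The escape length $\ell(\mathcal W)$ is the length of a shortest closed walk in $\mathbb Z^d$ that does not fit in $\mathcal W$.

**Theorem 2.2 (Minimax Error).** *For every stencil and every convex window $\Omega$, with $\ell=\ell(\Omega)$,*

$$
c\,\frac{\rho^{\ell}}{\ell^2}\ \le\ \mathcal E(\Omega)\ \le\ \frac{2}{1-\rho}\,\frac{\rho^{\ell}}{\ell},
$$

*where $c$ depends only on $d$ and $\kappa$.*

The upper bound comes from a polynomial approximation of the logarithm. So neither exact factorization nor any other computation on the blocks improves the exponential rate.

To evaluate $\ell$, let $K\subset\mathbb R^d$ be a convex body. Define $\xi_P(K)$ as the infimum of the $\|\cdot\|_P$-lengths of closed polygons that cannot be translated into the interior of $K$. By Helly's theorem, polygons with at most $d+1$ vertices suffice. It is known that

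$$
\xi_P(K)=c_{\mathrm{EHZ}}(K\times P^\circ),
$$

the Ekeland–Hofer–Zehnder capacity of the Lagrangian product $K\times P^\circ\subset\mathbb R^{2d}$. Rudolf [16] proves this for arbitrary convex bodies, extending [15]. Our proofs use only the definition of $\xi_P$.

**Theorem 2.3 (Capacity Formula).** *Fix a stencil and a convex body $K$. Let $\xi=\xi_P(K)$ and $\Omega_r=rK\cap\mathbb Z^d$. Then $\ell(\Omega_r)=r\xi+O(1)$, and for all large $r$,*

$$
c\,r^{-2}\rho^{\,r\xi}\le\mathcal E(\Omega_r)\le C\,r^{-1}\rho^{\,r\xi}.
$$

*The constants depend only on $\Gamma$, $K$, and $\kappa$.*

**Corollary 2.4 (Optimal Use of a Buffer).** *Fix a stencil, and let $B_r$ be the set of sites within $r$ steps of the origin. For all large $r$,*

$$
c\,r^{-2}\rho^{4r}\le\mathcal E(B_r)\le C\,r^{-1}\rho^{4r}.
$$

For a given degree of exactness, the blocks therefore need asymptotically $4^d$ times fewer sites than under the rule of [1]. They need $2^d$ times fewer than for the central-entry estimator. The gain comes from charging each closed walk to a ball that contains it, even when the walk avoids the center.

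**Remark 2.5.** The factor four is special to lattices. On an arbitrary sparsity graph, the proof of Lemma A.1 shows that radius-$r$ balls achieve error $\rho^{2r+2}/((1-\rho)(r+1))$. On a disjoint union of $(2r+2)$-cycles, the pair of distributions in (A.5) forces error at least $\rho^{2r+2}/(r+1)$.

## 3. Optimal Windows

This section treats the nearest-neighbor stencil and optimizes the windows for a given block size.

### 3.1 Simplex Subblock Estimation

Let $\Delta_m=\{x\in\mathbb Z_{\ge0}^d:\sum_ix_i\le m\}$. It has $\binom{m+d}{d}$ sites for $m\ge0$ and is empty for $m<0$. The following estimator needs no buffer and no knowledge of the spectrum.

> **Algorithm 3.1. Simplex subblock estimation of $\operatorname{tr}f(A)$**
>
> 1. **Input:** $A$, a function $f$, and a size $m\ge0$.
> 2. For each site $z$, compute $\eta_z=\sum_{j=0}^d(-1)^j\binom dj\operatorname{tr}f(A_{z+\Delta_{m-j}})$.
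> 3. **Output:** $\widehat T_m(f)=\sum_z\eta_z$.

Each $\eta_z$ depends only on $A_{z+\Delta_m}$. For uniformly random $z$, the number $n\eta_z$ is an unbiased estimate of $\widehat T_m(f)$, so the sites can also be sampled.

**Theorem 3.1 (Optimal Convex Window).** *For the nearest-neighbor stencil the following hold.*

1. *$\ell(\Delta_m)=2m+2$. For admissible $A$ and continuous $f$,*
$$
\tfrac1n\bigl|\widehat T_m(f)-\operatorname{tr}f(A)\bigr|\le\bigl(1+2^d|\Delta_m|\bigr)\min_{\deg p\le2m+1}\ \max_{[1,\kappa]}|f-p|.
$$
2. *Every convex window with at most $s$ sites has $\ell(\Omega)\le2(d!\,s)^{1/d}+2d+2$ and*
$$
\mathcal E(\Omega)\ge c\,s^{-2/d}\rho^{\,2(d!\,s)^{1/d}}.
$$
3. *For large $s$, some $\Delta_m$ with at most $s$ sites has $\mathcal E(\Delta_m)\le C\,s^{-1/d}\rho^{\,2(d!\,s)^{1/d}}$. Algorithm 3.1 attains this bound up to a factor $O(s)$.*

*The constants depend only on $d$ and $\kappa$.*

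### 3.2 Arbitrary Windows

Without convexity, much smaller windows are conceivable, since Kakeya sets contain a segment in every direction and have measure zero. The next theorem rules out such a saving for closed walks. It also measures the value of using many shapes.

**Theorem 3.2 (Block Size Versus Number of Shapes).** *Take the nearest-neighbor stencil with $d\ge2$. Let $1\le N\le2^{s-1}$ and $\Lambda=s^{1/d}(\log_22N)^{1-1/d}$. There are constants $c,C$, depending only on $d$, with the following properties.*

1. *Every family of at most $N$ windows with at most $s$ sites each has $\ell(\mathcal W)\le C\Lambda$ and $\mathcal E(\mathcal W)\ge(C\Lambda)^{-2}\rho^{C\Lambda}$.*
2. *Some such family has $\ell(\mathcal W)\ge c\Lambda$ and $\mathcal E(\mathcal W)\le\frac{2}{1-\rho}\rho^{c\Lambda}$.*

In particular, with as many shapes as the box scheme of Table 1, the best exponent exceeds that of boxes by a factor of order $(\log s)^{1-1/d}$. For one window the order remains $s^{1/d}$, but the constant in Theorem 3.1 does depend on convexity.

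**Theorem 3.3 (Nonconvex Windows Can Be Smaller).** *Take the nearest-neighbor stencil with $d$ sufficiently large. For every positive multiple $M$ of $d^3$, some window has*

$$
\ell(\Omega)>2M\qquad\text{and}\qquad|\Omega|\le11\,d^{-1/280}\,\frac{M^d}{d!}.
$$

*Every convex window with $\ell(\Omega)>2M$ has at least $(M-d)^d/d!$ sites.*

The dimension needed here is far beyond practical values. The example shows only that convexity cannot be dropped from Theorem 3.1 in general.

## 4. Conclusion

For additive subblock estimators on a lattice, the attainable accuracy of a log-determinant is a covering problem for closed walks. Its solution is a symplectic capacity for convex windows. For the nearest-neighbor stencil, a signed combination of simplex blocks attains the best convex exponent.

We have not closed the factor $\ell$ in Theorem 2.2, and we do not know whether a nonconvex window improves on the simplex for $d=2$ or $d=3$. For other stencils, Theorem 2.3 reduces the choice of a convex window to minimizing $\operatorname{vol}K$ at fixed $c_{\mathrm{EHZ}}(K\times P^\circ)$.

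## Appendix A. Proofs of Theoretical Results

### A.1 General Upper and Lower Bounds

We parametrize matrices by

$$
A=\tfrac14(\sqrt\kappa+1)^2\bigl((1+\rho^2)I-2\rho B\bigr)=\tfrac{\kappa+1}2\,(I-\theta B),\qquad\theta=\frac{2\rho}{1+\rho^2}. \tag{A.1}
$$

Then $A$ is admissible exactly when $B$ is symmetric, respects the stencil, and has $\|B\|\le1$. Since $L$ is large, the bounded configurations below look the same on the torus as in $\mathbb Z^d$.

**Lemma A.1.** *Every finite family $\mathcal W$, with $\ell=\ell(\mathcal W)$, satisfies $\mathcal E(\mathcal W)\le2\rho^\ell/((1-\rho)\ell)$.*

*Proof.* On $[-1,1]$ we have the Chebyshev series $\log(1+\rho^2-2\rho x)=-2\sum_{j\ge1}\rho^jT_j(x)/j$. Truncation gives a polynomial $p$ of degree at most $\ell-1$ with

$$
\max_{[1,\kappa]}|\log-p|\le\frac{2\rho^\ell}{(1-\rho)\ell}. \tag{A.2}
$$

The trace of $A^j$ is a sum of products of entries along closed sequences of $j$ steps from $\Gamma\cup\{0\}$. If $j<\ell$, deleting the zero steps leaves a closed walk of length less than $\ell$, which fits. Assign each product to one subblock containing its sites. This writes $\operatorname{tr}p(A)$ in the form (1.1). ∎

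**Lemma A.2.** *Let $X\subset\mathbb Z^d$ be finite, and let $\nu_+,\nu_-$ be finitely supported distributions on admissible matrices indexed by $X$. Suppose that, for every translate $S$ of a window in $\mathcal W$, the submatrix on $X\cap S$ has the same law under both. Then*

$$
\mathcal E(\mathcal W)\ge\frac{G}{2|X|^2},\qquad G=\bigl|\mathbb E_{\nu_+}\log\det-\mathbb E_{\nu_-}\log\det\bigr|.
$$

*Proof.* A maximal family of disjoint translates of $X$ in the torus has at least $n/|X-X|\ge n/|X|^2$ members. Let $A^\pm$ be block diagonal, with an independent draw from $\nu_\pm$ on each member and the identity elsewhere. Every subblock has the same law under $A^+$ and $A^-$, so every estimator in (1.1) has the same mean. The mean log-determinants differ by at least $nG/|X|^2$. ∎

### A.2 Proof of Theorem 2.2

The upper bound is Lemma A.1. For the lower bound, the difficulty is that a shortest walk that does not fit may retrace or cross itself. We first reduce to a graph with boundedly many branch points.

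*Step 1: a graph with few branch points.* Write $\Omega=K\cap\mathbb Z^d$ with $K$ convex, and take a closed walk $\omega$ of length $\ell$ that does not fit. The convex sets $K-x$, for $x\in\omega$, have no common lattice point. Doignon's theorem [21] states that a finite family of convex sets in $\mathbb R^d$ with no common lattice point has a subfamily of at most $2^d$ members with none. Hence some set $T=\{x_1,\dots,x_t\}$ of sites of $\omega$, with $2\le t\le2^d$, does not fit. Number these sites in order of first visit, and put $x_{t+1}=x_1$.

In the graph of edges used by $\omega$, perturb the unit edge lengths slightly so that shortest paths are unique. Let $\gamma_i$ be the shortest path from $x_i$ to $x_{i+1}$. These paths have at most $\ell$ steps in total. Let $H$ be their union and $X$ its vertex set. Then $|X|\le\ell$, and all degrees in $H$ are at most $2t$.

By uniqueness, two of the paths intersect in at most one subpath. A vertex outside $T$ has degree at least two. If its degree is larger, it is an endpoint of such an intersection. Thus the set

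$$
V=T\cup\{v:\deg v\ge3\}
$$

has at most $t+2\binom t2=t^2$ elements. It cuts the closed walk $\gamma_1\cdots\gamma_t$ into $k\le t^3$ *stretches*. Each stretch is a path between two vertices of $V$, whose interior vertices lie outside $V$ and have degree two.

*Step 2: the two distributions.* Set $B_{uv}=(\deg u\,\deg v)^{-1/2}$ on the edges of $H$ and zero elsewhere. This is a normalized adjacency matrix, so $\|B\|\le1$. For $R\subset T$, let $B^R$ be $B$ with the rows and columns in $R$ set to zero. Let $\nu_+$ and $\nu_-$ be the laws of the matrix (A.1) built from $B^R$, where $R$ is a uniform subset of even and of odd size, respectively.

A translate of $\Omega$ misses some $v\in T$. The submatrix it sees depends only on $R\setminus\{v\}$, which is uniform under both laws. So Lemma A.2 applies.

*Step 3: the gap.* For a walk $w$, let $\operatorname{wt}(w)\ge0$ be the product of the entries of $\theta B$ along it. Apply inclusion–exclusion to the series $-\log\det(I-\theta B^R)=\sum_{j\ge1}\theta^j\operatorname{tr}\bigl((B^R)^j\bigr)/j$. This gives

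$$
G=2^{1-t}\sum_w\frac{\operatorname{wt}(w)}{\operatorname{length}(w)},
$$

where $w$ runs over the rooted closed walks in $H$ that visit all of $T$.

Group these walks into classes under cyclic shifts. Within a class, the fraction of walks that start in $V$ is the number of visits to $V$ divided by the length. We may therefore keep only the walks that start in $V$, provided we replace the denominator by the number of visits to $V$.

Now keep only the walks that start at $x_1$ and cross the $k$ stretches in order, moving back and forth freely within the interior of each. Each visits $V$ exactly $k$ times. Hence

$$
G\ge\frac{2^{1-t}}{k}\prod_{i=1}^kM_i,
$$

where $M_i$ is the total weight of the crossings of stretch $i$.

Consider a stretch of length $a\ge2$ from $u$ to $v$. On its interior, $I-\theta B$ is tridiagonal of order $a-1$, with off-diagonal entries $-\theta/2$. Its determinant is

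$$
D=(1+\rho^2)^{1-a}\,\frac{1-\rho^{2a}}{1-\rho^2},
$$

and the corner entry of its inverse is $(\theta/2)^{a-2}/D$. Multiplying by the weights of the first and last steps gives

$$
M=\frac{2}{\sqrt{\deg u\,\deg v}}\cdot\frac{1-\rho^2}{1+\rho^2}\cdot\frac{\rho^a}{1-\rho^{2a}}\ \ge\ \frac{1-\rho^2}{2t}\,\rho^a.
$$

The same formula holds for $a=1$. The lengths of the stretches sum to at most $\ell$, so

$$
G\ge2^{1-t}\,t^{-3}\Bigl(\frac{1-\rho^2}{2t}\Bigr)^{t^3}\rho^\ell.
$$

Since $t\le2^d$ and $|X|\le\ell$, Lemma A.2 completes the proof. ∎

### A.3 Proofs of Theorem 2.3 and Corollary 2.4

The graph distance satisfies

$$
\|x\|_P\le\operatorname{dist}(0,x)\le\|x\|_P+C\qquad(x\in\mathbb Z^d). \tag{A.3}
$$

The left inequality holds because each step has norm at most one. For the right one, write $x=\sum_{v\in\Gamma}a_vv$ with $a_v\ge0$ and $\sum_va_v=\|x\|_P$. Rounding the $a_v$ down leaves a lattice vector from a fixed finite set.

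After translating $K$, we may write $\Omega_r=(y+rK)\cap\mathbb Z^d$, where $0$ is interior to $K$ and $y$ may depend on $r$. Fix $r_0$ with $[0,1]^d\subset r_0K$.

A closed walk of length less than $(r-r_0)\xi$ can be moved into $y+(r-r_0)K$ by a real vector. Rounding that vector up moves the walk into $\Omega_r$. Hence $\ell(\Omega_r)\ge(r-r_0)\xi$.

Conversely, take a polygon with at most $d+1$ vertices and length at most $\xi+1/r$ that cannot be translated into the interior of $K$. Dilate it by $r+r_0+1$, round its vertices down, and join them by shortest paths. By (A.3), this closed walk has length at most $r\xi+O(1)$. If it fit in $\Omega_r$, the dilated polygon would lie in a translate of $(r+r_0)K$. That body is contained in the interior of $(r+r_0+1)K$, a contradiction. Thus $\ell(\Omega_r)=r\xi+O(1)$, and Theorem 2.2 gives the error bounds. ∎

For the corollary, we check that $\xi_P(P)=4$. Given a closed polygon of length less than $4$, choose points $u,v$ that split it into halves of equal length. Every point $x$ on it satisfies

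$$
\bigl\|x-\tfrac{u+v}2\bigr\|_P\le\tfrac12\bigl(\|x-u\|_P+\|x-v\|_P\bigr)<1.
$$

On the other hand, a diameter of $P$ traversed twice has length $4$ and cannot be translated into the interior. By (A.3), $B_r$ lies between $(r-C)P\cap\mathbb Z^d$ and $rP\cap\mathbb Z^d$. Enlarging a window cannot increase $\mathcal E$, so Theorem 2.3 applies. ∎

### A.4 Proof of Theorem 3.1

*Part 1.* Let $h(x)=\sum_ix_i$. For a finite nonempty set $X$, put

$$
\mu(X)=\max_Xh-\sum_i\min_Xx_i.
$$

We have $X\subset z+\Delta_m$ exactly when the vector with coordinates $\min_Xx_i-z_i$ lies in $\Delta_{m-\mu(X)}$. So $X$ lies in exactly $|\Delta_{m-\mu(X)}|$ translates of $\Delta_m$. Because $\sum_{k\ge0}|\Delta_k|u^k=(1-u)^{-d-1}$,

$$
\sum_{j=0}^d(-1)^j\binom dj\,|\Delta_{m-j-\mu(X)}|=\mathbf 1\{\mu(X)\le m\}.
$$

Call $\max_Xx_i-\min_Xx_i$ the $i$-th *width* of $X$. Then $\mu(X)$ is at most the sum of the widths. For a closed walk, that sum is at most half the length. Thus every closed walk of length at most $2m+1$ is counted with total coefficient one, and $\widehat T_m(p)=\operatorname{tr}p(A)$ for $\deg p\le2m+1$.

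Principal submatrices of $A$ have spectrum in $[1,\kappa]$, so applying the estimator to $f-p$ gives the error bound. A segment of $m+1$ steps traversed twice does not fit, so $\ell(\Delta_m)=2m+2$.

*Part 2.* Suppose that $\{0,me_i\}$ fits in the convex window $\Omega$ for every $i$, where $m>d$. We claim that

$$
|\Omega|\ge(m-d)^d/d!. \tag{A.4}
$$

The body $K=\operatorname{conv}\Omega$ contains a segment of length $m$ in each coordinate direction. Let $K'$ be its projection along $e_d$. The length of the fiber is a concave function on $K'$ with maximum at least $m$, so $\operatorname{vol}K\ge\frac md\operatorname{vol}K'$. The projection contains the other $d-1$ segments, so induction gives $\operatorname{vol}K\ge m^d/d!$, as in [19].

The Minkowski average of the $d$ segments is a cube of side $m/d$ inside $K$. By convexity, $K$ contains $K''+[0,1]^d$ for some translate $K''$ of $(1-d/m)K$. Every point of $K''$ rounds up to a point of $\Omega$. Hence $|\Omega|\ge\operatorname{vol}K''$, which proves (A.4).

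Now let $m$ be the largest integer such that all the sets $\{0,me_i\}$ fit. Then $\ell(\Omega)\le2m+2$, and $m\le(d!\,s)^{1/d}+d$ by (A.4). Theorem 2.2 gives the lower bound on $\mathcal E$.

*Part 3.* Take $m=\lfloor(d!\,s)^{1/d}\rfloor-d$, so that $|\Delta_m|\le(m+d)^d/d!\le s$. Apply Lemma A.1 for $\mathcal E$, and Part 1 with (A.2) for the algorithm. ∎

### A.5 Proof of Theorem 3.2

In this subsection, constants depend only on $d$. For an integer $w\ge1$, the *blow-up* of a window is $\Omega^{(w)}=w\Omega+\{0,\dots,w-1\}^d$. It has $w^d|\Omega|$ sites.

**Lemma A.3.** *Blowing up every window gives $\ell(\mathcal W^{(w)})\ge w\,\ell(\mathcal W)$.*

*Proof.* Map a closed walk of length less than $w\,\ell(\mathcal W)$ by $x\mapsto\lfloor(x+v)/w\rfloor$, with $v$ uniform in $\{0,\dots,w-1\}^d$. Each step remains a step with probability $1/w$ and otherwise collapses. For some $v$, the image is a closed walk of length less than $\ell(\mathcal W)$. It fits in some $\Omega$, so the original walk fits in $\Omega^{(w)}$. ∎

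*Proof of Part 2.* Let $j=\lfloor\log_{2d}N\rfloor$, so that $c\log_22N\le j+1\le s$. The vertex sets of the $j$-step walks from the origin form at most $N$ windows. Each has at most $j+1$ sites, and the family has escape length at least $j+1$. Blow them up by $w=\lfloor(s/(j+1))^{1/d}\rfloor$. The new windows have at most $s$ sites and escape length at least $w(j+1)\ge c\Lambda$. Lemma A.1 gives the error bound. ∎

For Part 1, random points alone would give a set that does not fit, but at the loss of a power of $\log s$. We remove the loss by passing to coarser and coarser lattices.

**Lemma A.4.** *Let $b=\log_22N$. For any family of at most $N$ windows with at most $s$ sites each, some connected set of at most $Cs^{1/d}b^{1-1/d}$ sites does not fit.*

*Proof.* We construct a set $T$ that does not fit and a connected set $X\supset T$. The size bound $s\ge1$ may be any real number.

*Base case: $\log_2s\le b+2d+2$.* Let $R=\lceil(2s)^{1/d}\rceil$ and $t=\lceil\log_2(2Ns)\rceil\le Cb$. Let $T$ consist of the origin and $t$ independent uniform points of $\{0,\dots,R-1\}^d$. If $z+T\subset\Omega$, then $z\in\Omega$, so there are at most $Ns$ pairs $(\Omega,z)$ to consider. For each, the inclusion has probability at most $2^{-t}$. Hence some $T$ does not fit.

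Among any $j\ge2$ points of the box, two are within distance $CRj^{-1/d}$, by the pigeonhole principle. Join them, discard one, and repeat. This connects $T$ using at most $CRt^{1-1/d}\le Cs^{1/d}b^{1-1/d}$ sites.

*Reduction: $\log_2s>b+2d+2$.* Put $r=\lceil(2\sqrt s)^{1/d}\rceil$ and $\epsilon=1/\log_2s$. Partition the lattice into cells $ru+\{0,\dots,r-1\}^d$. For each window $\Omega$, let $\Omega'$ be the set of $u$ whose cell has at least $(1-\epsilon)r^d$ sites in $\Omega$. Empty sets $\Omega'$ are discarded. Then

$$
|\Omega'|\le s':=\frac{s}{(1-\epsilon)r^d},\qquad1\le s'\le\sqrt s.
$$

Let $Y$ consist of the origin and $\lceil2^d\epsilon^{-1}\ln(2Ns)\rceil$ independent uniform lattice points of $(-r,r)^d$. Thus $|Y|\le C\log^2s$. If $z\in\Omega$ and $\lfloor z/r\rfloor\notin\Omega'$, each random point $y$ has $z+y\notin\Omega$ with probability at least $2^{-d}\epsilon$. By a union bound, we can fix $Y$ so that, for all $\Omega$ and $z$,

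$$
z+Y\subset\Omega\quad\Longrightarrow\quad\lfloor z/r\rfloor\in\Omega'.
$$

Suppose that $T'\subset X'$ have been constructed for the windows $\Omega'$, and put $T=rT'+Y$. If $z+T\subset\Omega$, then $\lfloor z/r\rfloor+T'\subset\Omega'$, which is impossible. So $T$ does not fit. To connect it, dilate a spanning tree of $X'$ by $r$, and join $ru$ to $ru+y$ for all $u\in T'$ and $y\in Y$. Then

$$
|X|\le r|X'|+dr\,|T'|\,|Y|.
$$

*Summing over scales.* Repeating the reduction gives sizes $s=s_0,s_1,\dots,s_J$, where $s_{i+1}\le\sqrt{s_i}$ and $s_J$ is in the base case. Fix $i<J$. At most $\log_2\log_2s_i$ reductions remain, and $b\le\log_2s_i$. Therefore

$$
|T_{i+1}|\,|Y_i|\le(C\log^2s_i)^{1+\log_2\log_2s_i}\le Cs_i^{1/(4d)}.
$$

Also $r_i\le Cs_i^{1/(2d)}$. The ratios $a_i=|X_i|/s_i^{1/d}$ thus satisfy

$$
a_i\le(1-\epsilon_i)^{-1/d}a_{i+1}+Cs_i^{-1/(4d)}.
$$

Since $\log s_i\ge2\log s_{i+1}$, both $\sum_{i<J}\epsilon_i$ and $\sum_{i<J}s_i^{-1/(4d)}$ are bounded by constants. Hence $a_0\le C(a_J+1)\le Cb^{1-1/d}$. ∎

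The next lemma extends a planar spanning-tree construction [22].

**Lemma A.5.** *For $d\ge2$, every finite connected set $X\subset\mathbb Z^d$ lies on a simple cycle of length at most $2^d|X|$.*

*Proof.* Fix a Hamiltonian cycle of $\{0,1\}^d$. Each vertex of a facet has at least one cycle edge within that facet. So each facet contains at least $2^{d-2}\ge d-1$ cycle edges, while each edge lies in exactly $d-1$ facets. By Hall's theorem, we can mark a distinct cycle edge in each facet.

Tile $\mathbb Z^d$ by cubes with two sites per side, and copy the cycle and its marks by reflection between neighboring cubes. The cubes that meet $X$ form a connected family; choose a spanning tree of it. For each tree edge, the marked edges on the two facing facets are opposite sides of a unit square. Replace them by the other two sides. Each replacement merges two cycles, and no marked edge is used twice. One cycle through all the cubes remains. ∎

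*Proof of Part 1.* Lemmas A.4 and A.5 give a simple cycle of length $g\le C\Lambda$ that does not fit. Let $B$ have entries $\pm\frac12$ on its edges and zero elsewhere. Under $\nu_\pm$, the signs are uniform subject to having product $\pm1$. A translate of a window misses a vertex, and hence an edge. It therefore sees independent uniform signs under both laws.

The eigenvalues of $B$ are the real parts of the $g$-th roots of $\pm1$. Thus $\det\bigl((1+\rho^2)I-2\rho B\bigr)=(1\mp\rho^g)^2$, and

$$
G=2\log\frac{1+\rho^g}{1-\rho^g}\ge4\rho^g. \tag{A.5}
$$

Lemma A.2 gives $\mathcal E(\mathcal W)\ge2\rho^g/g^2$. ∎

### A.6 Proof of Theorem 3.3

The convex bound is (A.4). By Lemma A.3, it suffices to construct the window for $M=m:=d^3$. Most sites of a high-dimensional simplex lie near the facet $h=m$. We thin out that layer at random and compensate by shifting each walk slightly.

Let $\eta$ be the least even integer that is at least $d^2\ln d/280$. Put $\beta=e^{\eta/d^2}$ and $\delta=\beta^{-5}$. For large $d$ we have $d^{1/280}\le\beta\le2d^{1/280}$ and $m>7\eta$.

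Select each lattice cube $y+\{0,\dots,\eta-1\}^d$ independently with probability $\delta/\eta^d$, and let $U$ be the union of the selected cubes. Define

$$
\Omega=\Delta_{m-\eta}\ \cup\ (-\Delta_{m-\eta})\ \cup\ (\Delta_{m+4\eta}\cap U).
$$

*Size.* From $|\Delta_k|\le(k+d)^d/d!$ we get

$$
|\Delta_{m-\eta}|\le e\beta^{-1}\frac{m^d}{d!},\qquad|\Delta_{m+4\eta}|\le e\beta^4\frac{m^d}{d!}.
$$

A given site lies in $U$ with probability at most $\delta$. By Markov's inequality, with probability at least $\frac12$,

$$
|\Omega|\le4e\beta^{-1}\frac{m^d}{d!}\le11\,d^{-1/280}\frac{m^d}{d!}.
$$

*A shifting property.* Call $Q$ a *test set* if it is a union of $28$ lattice boxes in $[0,m]^d$, the widths of each box sum to at most $\eta/2$, and the widths of $Q$ sum to at most $14\eta$. We claim that, with probability tending to one as $d\to\infty$, every test set satisfies

$$
Q+2\eta(e_i+e_j)\subset U\quad\text{for some }i\ne j. \tag{A.6}
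$$

A box with widths $a_i$ summing to at most $\eta/2$ lies in $\prod_i(\eta-a_i)\ge\eta^d/2$ cubes. It is therefore contained in $U$ with probability at least $1-e^{-\delta/2}\ge\delta/4$. Increasing events under a product measure are positively correlated [23]. So each fixed translate of $Q$ lies in $U$ with probability at least $(\delta/4)^{28}\ge c\,d^{-1/2}$, where $c$ is absolute.

The set $Q$ has width less than $\eta$ in at least $d-14$ coordinates. For distinct pairs $\{i,j\}$ of these coordinates, the translates in (A.6) are more than $\eta$ apart in some coordinate. No cube meets two of them, so the corresponding events are independent. Hence (A.6) fails for a given $Q$ with probability at most $\exp(-c\,d^{3/2})$. There are at most $(m+1)^{56d}=\exp(O(d\log d))$ test sets, and a union bound proves the claim.

Fix $U$ for which both (A.6) and the size bound hold.

*Every short closed walk fits.* Let $X$ be the vertex set of a closed walk of length at most $2m$. Its widths sum to at most $m$. If $\mu(X)\le m-\eta$ or $\mu(-X)\le m-\eta$, then $X$ fits in $\Delta_{m-\eta}$ or in $-\Delta_{m-\eta}$.

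Otherwise, translate $X$ so that each coordinate has minimum zero. Then $X\subset\Delta_m$. The sum $\mu(X)+\mu(-X)$ equals $\max_Xh-\min_Xh$ plus the sum of the widths. It follows that $\max_Xh-\min_Xh>m-2\eta$, and hence $\min_Xh<2\eta$.

Start the walk at a minimizer of $h$. It needs more than $m-7\eta$ steps to reach the region $h>m-5\eta$, and more than $m-7\eta$ steps to return after its last visit. All its sites in that region therefore lie on one arc of length at most $14\eta$. Split the arc into $28$ pieces of length at most $\eta/2$. Their bounding boxes form a test set.

Apply the shift from (A.6), which raises $h$ by $4\eta$. The arc lands in $\Delta_{m+4\eta}\cap U$, and every other site of the walk lands in $\Delta_{m-\eta}$. Thus $X$ fits in $\Omega$, and $\ell(\Omega)>2m$. ∎
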